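# A ZERO–ONE LAW FOR THE CORRELATION DIMENSION OF ABSOLUTELY CONTINUOUS INVARIANT MEASURES OF LOGISTIC MAPS

Claude

*Autonomous unpublished manuscript*

If a logistic map has an absolutely continuous invariant probability measure whose correlation dimension exists, then that dimension is shown to be 0 or 1. No condition is placed on the critical orbit. As a consequence, for such a measure the iterated limit of the least squares estimator over Cutler's radii is never a fraction. Weak Bernoulli examples, with parameter arbitrarily close to 4, are given in which the dimension is 0 and in which it does not exist.

*Key words and phrases.* Correlation integral, logistic family, least squares, principal nest, saddle-node cascade, weak Bernoulli.

## 1. Introduction.

Let $T_\lambda(\omega)=\lambda\omega(1-\omega)$, $1<\lambda\le4$, act on $[0,1]$. The parameter $\lambda$ is called *stochastic* if $T_\lambda$ preserves an absolutely continuous probability measure $\mu$. The *correlation integral* and *correlation dimension* [9] of $\mu$ are

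$$C(r)=(\mu\times\mu)\{|\omega-\omega'|\le r\},\qquad \nu=\lim_{r\to0^+}\frac{\log C(r)}{\log r}, \tag{1}$$

provided that the limit exists.

Serinko [18] proved that a least squares estimator of $\nu$ is consistent for a class of weak Bernoulli systems, assuming about $C$ only that $\nu$ exists. One of his examples is $T_4$, for which $\nu=1$. The question considered here is which numbers such an estimator can be estimating when 4 is replaced by another stochastic parameter.

Absolute continuity does not settle this. A density with a singularity $|x|^{-3/4}$, such as a quartic critical point produces, has $\nu=1/2$. Nor does the form of the map settle it, since the singular measure at the Feigenbaum parameter has numerical dimension about $0.5$ [9].

Earlier results give $\nu=1$ under growth conditions on the critical orbit. The density lies in $\mathbf L^q$ for all $q<2$, which forces $\nu=1$, under the summability condition of Nowicki and van Strien [17]. More generally, it does so whenever the derivatives along the critical orbit tend to infinity [3]. This covers almost every stochastic parameter [1]. See [4] for the generalized dimensions at Benedicks–Carleson parameters. In a numerical survey, Wilkinson, Mehlig, Gustavsson and Werner [22] found no value clearly different from 1 in the chaotic zones. Without growth conditions, however, invariant measures can concentrate in many ways [8, 10, 11].

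It is shown here (Theorem 1) that, for every stochastic parameter,

$$\nu\in\{0,1\}\quad\text{whenever }\nu\text{ exists}.$$

A converse to Cutler's theorem [5] on the asymptotic bias (Theorem 2) then shows that the iterated limit of the least squares estimator, over Cutler's radii, is 0 or 1 whenever it exists (Corollary 1). Both the value 0 and nonexistence occur for weak Bernoulli maps with $\lambda$ arbitrarily close to 4 (Examples 1 and 2).

The proof compares $C(r)$ with the mass of small intervals about the critical point. If $0<\nu<1$, that mass must scale with exponent $\nu$ over any range of scales that is free of saddle-node cascades. A quadratic critical point forces such cascades to be very sparse, and in the long ranges between them a fractional exponent is impossible.

Section 2 recalls the required one-dimensional dynamics. The estimates are derived in Section 3 and the theorems in Section 4. Section 5 is devoted to the examples.

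## 2. Background from one-dimensional dynamics.

2.1. *Notation and known facts.* The map $T_\lambda$ is affinely conjugate to $f(x)=x^2-a$ on $\Omega=[-\lambda/2,\lambda/2]$, where $a=\lambda(\lambda-2)/4$. Write $x_i=f^i(x_0)$, $B(x,\rho)=(x-\rho,x+\rho)$ and $B_\rho=B(0,\rho)$. The letter $K$ denotes large constants that depend only on $f$. The notation $A\lesssim A'$ means $A\le KA'$, and $\asymp$ denotes a two-sided bound. If $Q$ runs over a partition into intervals of length $r$, then

$$C(r)\asymp\sum_Q\mu(Q)^2. \tag{2}$$

The following facts hold at a stochastic parameter.

- **(F1)** All periodic orbits are repelling and $f$ is at most finitely renormalizable. The measure $\mu$ is unique, ergodic and of positive entropy. Time averages of any $\mu$-integrable function converge to its $\mu$-integral Lebesgue a.e. on $\Omega$ [2, 6]. If $f$ is not renormalizable, the system is weak Bernoulli [13].
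- **(F2)** The density is bounded below on some open interval [7]. An iterate of that interval contains 0, so $\mu(B_\delta)\gtrsim\delta$ for small $\delta$.
- **(F3)** Along orbits that avoid a given neighborhood of 0, $|Df^n|$ grows exponentially, uniformly in the orbit. The set of points that avoid the neighborhood for $n$ steps has exponentially small Lebesgue measure [6, 16].
- **(F4)** If 0 is not recurrent, the density is in $\mathbf L^q$ for all $q<2$ [17].

In the case (F4), Hölder's inequality gives
$$C(r)\lesssim\Big(\sum_Q\mu(Q)^q\Big)^{2/q}=O(r^{2-2/q}).$$
Since always $C(r)\gtrsim r$, it follows that $\nu=1$. *Until the end of Section 3, the critical point is assumed to be recurrent.*

2.2. *Pullbacks.* An open interval $I\ni x_n$ is said to *pull back* to time $l$ if an inverse branch $\psi$ of $f^{n-l}$ with $\psi(x_n)=x_l$ is a diffeomorphism on $I$. Since $f$ has negative Schwarzian derivative, $|\psi'|^{-1/2}$ is concave [6]. Hence $|\psi'|$ is convex, and if $B(y,\rho)\subset I$, then $|\psi''/\psi'|(y)\le2/\rho$ and

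$$\psi(B(y,\rho))\supset B\big(\psi(y),\tfrac12\rho|\psi'(y)|\big),\qquad \psi(B(y,\tfrac12\rho))\subset B\big(\psi(y),\rho|\psi'(y)|\big). \tag{3}$$

2.3. *The principal nest.* A symmetric open interval $I$ is *nice* if the orbit of its boundary never enters it. Two pullbacks of a nice interval are either disjoint or nested, the one of higher order lying inside.

The components of the set of points that enter $I$ at some time $n\ge0$ are its *entry domains*. The components of the domain of the first return map to $I$ are its *return domains*, and the one containing 0 is *central*. Entry domains and noncentral return domains are mapped diffeomorphically onto $I$.

Begin with the nice interval bounded by the orientation reversing fixed point of the last renormalization of $f$. Given $I_k=B_{d_k}$, let $J_k$ be its central return domain, let $g_k=f^{s_k}|J_k$ be the central branch, and let $v_k=g_k(0)$. Put $I_k^0=I_k$ and $I_k^{i+1}=g_k^{-1}(I_k^i)$. Let $N_k\ge1$ be the first $i$ with $v_k\notin I_k^i$, and set

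$$I_{k+1}=I_k^{N_k},\qquad \Lambda_k=|I_{k+1}|/|I_k|,\qquad L_k=\log(1/|J_k|).$$

The theorem on decay of geometry [15, 20] states that $|J_k|/|I_k|\lesssim e^{-k/K}$. Hence $L_k\gtrsim k^2$ and

$$(KL_k)^{Kk}=e^{o(L_k)}. \tag{4}$$

Finitely many levels are discarded, so that all the ratios $|J_k|/|I_k|$ are as small as required. The estimates below refer to $k\ge1$.

After a reflection, $g_k$ has a minimum at 0. The two components of $I_k^i\setminus\overline{I_k^{i+1}}$, $0\le i<N_k$, are the *rings* of index $i$. For $i\ge1$, $g_k$ maps each of them diffeomorphically onto the positive ring of index $i-1$. A visit of an orbit to $I_k$ is *fresh* if its previous visit to $I_k$, when there is one, lies outside $J_k$.

**LEMMA 1.** (a) *Suppose that $x_0,\dots,x_{n-1}\notin I_{k+1}$ and that $x_n$ is a fresh visit to $I_k$. Then $I_k$ pulls back to time $0$, and at each earlier visit to $I_k$ the pullback lies in a ring.*

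(b) *Each entry domain $W$ of $I_{k+1}$ lies in an interval $\hat W$ that the entry map takes diffeomorphically onto $I_k$. The distortion on $W$ is $1+O(\Lambda_k)$, and both components of $\hat W\setminus W$ have length $\gtrsim|W|/\Lambda_k$. If $\hat W$ meets $\hat W'$ and $W$ enters later than $W'$, then $\hat W\subset\hat W'\setminus W'$.*

PROOF. Proceed backward over the visits to $I_k$. A noncentral return pulls $I_k$ into a ring of index 0, and a central return pulls a ring onto a ring. This gives (a).

Because $g_k$ maps rings to rings, a first visit to $I_{k+1}$ is fresh. So $\hat W$ exists, and Section 2.2 gives the bounds. Finally, $\hat W\subset\hat W'$, and at the entry time of $W'$ the image of $\hat W$ lies in a ring, by (a). □

The components of $\hat W\setminus W$ are called *collars*. By Lemma 1, any iterate that maps one entry domain onto another has bounded distortion. Moreover, every return branch to $I_k$ has the form $\varphi(x^2)$, where $\varphi$ has distortion at most $1.01$. For the central branch put $b_k=1/\varphi'(0)$. Section 2.2 gives

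$$1.9/b_k\le g_k''\le2.1/b_k,\qquad |J_k|^2\lesssim b_k|I_k|. \tag{5}$$

Let $W$ be the entry domain of $I_{k+1}$ that contains $v_k$. Its right collar lies in $g_k(I_{k+1})\subset I_k$, an interval of length $\asymp|I_{k+1}|^2/b_k$. Therefore

$$b_{k+1}\asymp b_k|W|/|I_{k+1}|,\qquad b_{k+1}\lesssim b_k,\qquad b_{k+1}\lesssim\Lambda_k|I_{k+1}|. \tag{6}$$

## 3. Preliminary results.

3.1. *Cascades.* Level $k$ is called *high* if $v_k<0$ and *slow* if $0<v_k<b_k$. The slow levels are those that may be close to a saddle-node. At a slow level $\Delta(x)=g_k(x)-x$ is positive on $J_k$, and one sets $n_k=(b_k/\min\Delta)^{1/2}\ge1$. At other levels $n_k=1$. Let

$$P_k=n_1n_2\cdots n_{k-1}.$$

The first lemma consists of familiar saddle-node estimates.

**LEMMA 2.** (a) *Let $y_j=g_k^j(y_0)$, with $y_0,\dots,y_{i-1}\in J_k$ and $y_1,\dots,y_i\notin I_{k+1}$. Then $|Df^{is_k}(f(y_0))|\gtrsim n_k^{-2}$.*

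(b) $N_k\lesssim n_kL_{k+1}$.

(c) *There are $\gtrsim n_k$ integers $0\le i<N_k$ such that $|Df^{is_k}|\lesssim n_k^{-2}$ on $f(I_{k+1})$. These iterates map $f(I_{k+1})$ injectively onto disjoint subintervals of $f(I_k)$.*

PROOF. Subscripts $k$ are dropped from $b,g,v,n,N$. The derivative in (a) is the product of the factors $2|y_j|\varphi'(y_{j-1}^2)$, $1\le j\le i$. A factor with $|y_j|\ge b$ is at least $1.9$, and $|g'(y)|\ge1.9$ for $|y|\ge b$.

Suppose that the level is not slow. Then $|y|\ge b$ on $g(J_k)\setminus I_{k+1}$. This is clear if $v\ge b$, and at a high level $g(I_{k+1})\supset I_{k+1}$ forces $d_{k+1}\ge b$. So (a) holds, and (c) holds with $i=0$. Part (b) holds because $g^{N-1}$ expands $W\ni v$ by a factor $\gtrsim1.9^N$, while $|W|\ge|g(J_{k+1})|\gtrsim|J_{k+1}|^2$.

Suppose that the level is slow. By (6), $b/|I_k|$ is small, so $J_k\supset B_{20b}$. From $\Delta(b/2)>0$ one gets $v\ge b/5$. Also $\Delta\le2b$ on $[0,b]$. Convexity of $g$ gives, as long as the points lie in $J_k$,

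$$\frac{\Delta(y_i)}{\Delta(|y_0|)}\le\prod_{j=1}^ig'(y_j)\le\frac{\Delta(y_{i+1})}{\Delta(y_1)}. \tag{7}$$

The left inequality, applied to the initial run with $y_j\le b$, proves (a).

If $x_*$ is the minimum point of $\Delta$, then $\Delta(x)\asymp b/n^2+(x-x_*)^2/b$. Thus the orbit of 0 takes $\lesssim n$ steps to cross $[0,10b]$. Beyond that, $g(x)\ge2x$. This proves (b), since $\log(1/b)\lesssim L_k$.

In (c) one may take $i=0$ if $n$ is bounded, so let $n$ be large. Then $v\le0.26b$ and $x_*\ge0.49b$. For $y_0\in I_{k+1}$ one has $g^j(0)\le|y_j|\le g^{j+1}(0)$. Hence $y_1\le0.33b$ and $\Delta(y_1)\gtrsim b$. The orbit of 0 spends $\gtrsim n$ consecutive steps within $b/n$ of $x_*$, where $\Delta\lesssim b/n^2$. The right inequality in (7) now gives the bound. The images are disjoint because, for $1\le i<N$, the sets $g^i(I_{k+1})$ lie in different positive rings. □

Put $h_k=N_k$ at high levels and $h_k=0$ otherwise. At a high level, a point $x$ in a ring of positive index satisfies $g_k(x)>|v_k|$, so that $g_k(x)\le g_k(x)-v_k\le2g_k(x)$. Therefore

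$$1.9\le|xg_k'(x)|/g_k(x)\le5. \tag{8}$$

The next lemma depends essentially on the critical point being quadratic. The quantity $X_k$ in its proof is a variant of Lyubich's asymmetric Poincaré length [15].

**LEMMA 3.** *The number of slow levels up to $k$ is $\lesssim\log L_{k+1}$. Moreover, $\sum_{j<k}h_j\lesssim k+L_{k+1}-L_k$.*

PROOF. Let $\gamma_k$ be the supremum of $|V|/\sup_V|x|$ over the noncentral return domains $V$ of $I_k$. Put $R_k=|I_k|/b_k$ and $X_k=R_k/\gamma_k$. Let $G_k=R_k$ at slow levels and $G_k=1.9^{h_k}$ otherwise. It will be shown that

$$X_{k+1}\gtrsim G_kX_k,\qquad X_k\lesssim R_{k+1}^2. \tag{9}$$

Subscripts $k$ are again dropped. An entry domain $W^*\subset V$ of $I_{k+1}$ has its collars in $V$. So, for $y\in W^*$,

$$|W^*|\lesssim\Lambda\min(|V|,|y|)\le2\Lambda\gamma|y|.$$

Now let $W'$ be an entry domain that lies in the ring of $v$ and contains a point $y_1=g(y_0)$ with $y_0\in I_{k+1}$. Apply the last bound to $W^*=g^{N-1}(W')$ and $y=y_N$.

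- At a high level, (8) gives $|W'|\lesssim\Lambda\gamma|y_1|/G$.
- At a slow level, $\Delta(y_{N-1})\ge y_N/2$. So (7) gives $|Dg^{N-1}(y_1)|\gtrsim y_N/b$, and $|W'|\lesssim\Lambda\gamma b$.
- At the remaining levels, $|Dg^{N-1}(y_1)|\ge1$.

In every case

$$|W'|\lesssim\gamma|I_{k+1}|/G. \tag{10}$$

This applies in particular to $W\ni v$.

A noncentral return domain $V'$ of $I_{k+1}$ is a component of $g^{-1}(W')$ for an entry domain $W'\ne W$. If $t$ is the distance from $v$ to the far end of $W'$, then $|V'|/\sup_{V'}|x|\lesssim|W'|/t$. Further,

$$|W|\,|W'|/t\lesssim\Lambda\gamma|I_{k+1}|/G, \tag{11}$$

as the following three cases show.

- If $W'=I_{k+1}$, the level is high, $t\ge|v|$ and $|W|\lesssim\Lambda\gamma|v|/G$.
- If $v\notin\hat W'$, then $|W'|/t\lesssim\Lambda$, and (10) applies to $W$.
- Otherwise $W'$ lies in the ring of $v$ and is disjoint from $\hat W$, by Lemma 1. Then $|W|/t\lesssim\Lambda$, and (10) applies to $W'$.

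By (6) and (11), $1/X_{k+1}\asymp b|W|\gamma_{k+1}/|I_{k+1}|^2\lesssim1/(GX_k)$. By (6) and (10), $R_{k+1}\gtrsim\Lambda X_k$ and $R_{k+1}\gtrsim1/\Lambda$. This proves (9).

For a suitable $K$, the positive sequence $z_k=\log X_k+Kk$ therefore satisfies $z_{k+1}\ge z_k+\log G_k$. By (9), (6) and decay of geometry, $z_{k-1}\lesssim\log R_k$. Hence $z_{k+1}\ge(1+1/K)z_{k-1}$ at each slow level. On the other hand, (5) gives $z_k\lesssim\log R_{k+1}\lesssim L_{k+1}-L_k$. Both assertions follow. □

3.2. *Contraction along orbits.* The next two lemmas show that the strongest contraction following a passage through $I_k$ is about $P_k^{-2}$, and that it occurs about $P_k$ times.

**LEMMA 4.** *For $\delta\le d_k$,*

$$C(K^k\delta^2/P_k^2)\ge K^{-k}P_k\,\mu(B_\delta)^2.$$

*Moreover, $\log P_k\lesssim L_k$.*

PROOF. Apply to $f(B_\delta)$ one of the iterates of Lemma 2(c) at each of the levels $k-1,\dots,1$ in turn. This yields at least $K^{-k}P_k$ disjoint intervals of length at most $K^k\delta^2/P_k^2$. By invariance, each has measure at least $\mu(B_\delta)$. Their total measure is at most 1, so (F2) gives the last claim. □

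**LEMMA 5.** (a) *If $x_0,\dots,x_n\notin J_k$, then*

$$|Df^n(x_1)|\ge K^{-k}P_k^{-2}\min_{0\le i\le n}x_i^2/x_0^2.$$

(b) *For a suitable $K$, the following holds. If $\delta\ge|J_k|$ and $x_0,\dots,x_{n-1}\notin B_\delta$, then $B(x_n,K^{-k}\delta^2/P_k^2)$ pulls back to time $0$.*

PROOF. (a) Write $D(l,i)=|Df^{i-l}(x_{l+1})|$. Fix $j\le k$. Let $U=I_{j+1}$ if $j<k$. If $j=k$, let $U=J_k$ and read $n_j$ as 1. It is first shown that, if $x_{l+1},\dots,x_i\notin U$ and $x_i\in I_j$, then

$$D(l,i)\gtrsim\kappa\, n_j^{-2},\qquad\text{where }\kappa=\min_{l\le m\le i}x_m^2/x_l^2. \tag{12}$$

Write $U=B_w$. Call a visit to $I_j$ *inner* if $|x|\le d_j/2$, and *outer* otherwise. Let $m\in(l,i]$ be the last fresh inner visit of the segment $x_l,\dots,x_i$.

By Lemma 1, $I_j$ pulls back from time $m$ to an interval $Y\ni x_{l+1}$. This interval omits $f(w)$. Indeed, if $x_l\notin U$, the pullback at time $l$ lies in a ring or outside $I_j$. If $x_l\in U$, the pullback at time $l+s_j$ lies in a ring, whereas $g_j(w)$ is an endpoint of a ring. So (3) gives

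$$D(l,m)\gtrsim d_j|x_m|/\max(x_l^2,w^2)\ge\kappa.$$

If there is no such visit, put $m=l$.

If $x_m\in J_j$, let $m'$ be the time of the next visit to $I_j\setminus J_j$, or $i$ if that comes first. Otherwise let $m'=m$. By Lemma 2(a), $D(m,m')\gtrsim n_j^{-2}$.

All visits in $(m',i]$ are fresh, hence outer. Suppose that there is one, and let $m''$ be the first. The entry domain of $I_j$ containing $x_{m'+1}$ has length at most $d_j^2$ if $x_{m'}\in I_j$. Otherwise $m'=l$, and the length is $\lesssim x_l^2$, because the collars of the entry domain of $x_l$ omit 0. Thus $D(m',m'')\gtrsim1$ in the first case and $D(m',m'')\gtrsim\kappa$ in the second.

Finally, a noncentral branch $S(y)=\varphi(y^2)$ has the domain of $\varphi$ inside $(0,d_j^2)$, so

$$|S'(y)|\ge3|y|/d_j. \tag{13}$$

Hence $D(m'',i)\ge|x_i/x_{m''}|\ge1/2$, and (12) is proved.

Let $j\le k$ be the deepest level visited by $x_0,\dots,x_n$, and let $l_p$ be the time of the last visit to $I_p$, $p\le j$. Apply (12) to $(0,l_j)$, and then to each pair $(l_{p+1},l_p)$, for which $\kappa=1$. Apply (F3) after time $l_1$, or to the whole segment if $I_1$ is not visited. This gives (a).

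(b) Suppose that $B(x_n,\rho)$ pulls back to time $l+1$ but not to time $l$. The pullback then contains $f(0)$, and so contains $[f(w),x_{l+1}]$, where $w=|J_k|/2$. This interval has length at least $3x_l^2/4$. The orbit of $w$ avoids $J_k$. So, by (a), $|Df^{n-l-1}|\ge K^{-k}P_k^{-2}\delta^2/x_l^2$ at both endpoints. By convexity of $|\psi'|$, the bound also holds between them. Thus $\rho\gtrsim K^{-k}\delta^2/P_k^2$. □

Let $\sigma=(x_0,\dots,x_{n-1})$ be a segment that avoids $J_k$. By Lemmas 4 and 5, $|Df^n(x_0)|\ge e^{-KL_k}$. Fix $K_0$ so that the *cost*

$$\|\sigma\|=K_0L_k+\log|Df^n(x_0)|$$

is always at least $L_k$. If $\sigma$ is cut into $p$ pieces, their costs add up to $\|\sigma\|+(p-1)K_0L_k$. In particular, every subsegment has cost $\lesssim\|\sigma\|$.

**LEMMA 6.** (a) *If $\sigma$ avoids $J_j$, $j\le k$, it visits $I_j$ at most $K\|\sigma\|$ times. The pullback of $I_j$ through $p$ noncentral returns has length $\lesssim(2/3)^p$.*

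(b) *If $\sigma$ avoids $I_{j+1}$, $j<k$, the derivative between consecutive fresh visits to $J_j$ is at least $2$ in modulus. Hence there are at most $K\|\sigma\|$ such visits.*

(c) *If $\sigma$ avoids $J_k$, then $n\le e^{o(L_k)}P_k\|\sigma\|$. For a suitable $K$, it visits any interval $Q$ with $|Q|\le K^{-k}b_{k-1}^2/P_k^2$ at most $e^{o(L_k)}\|\sigma\|$ times.*

PROOF. (a) Let $d=d_j$. Let $S(y)=\varphi(y^2)$ be a noncentral branch, where $\varphi$ maps $(u_1,u_2)\subset(0,d^2)$ onto $I_j$. Then

$$d^2-S(y)^2\le(1.01\varphi')^2(y^2-u_1)(u_2-y^2)\le(1.01\varphi')^2y^2(d^2-y^2).$$

So $S$ expands the metric $dy/\sqrt{d^2-y^2}$, in which $I_j$ has length $\pi$, by at least $3/2$. This gives the second assertion. For the first, use this metric up to the last inner visit and use (13) afterward. The derivative across $p$ visits is then $\gtrsim|J_j|(3/2)^p$.

(b) The pullback of $I_j$ from one such visit to the preceding one lies in $J_j$. Now apply (3).

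(c) Let $\xi$ be either 1 or the indicator of $Q$. Let $\Theta(U)$ be the supremum of $1+\sum_i\xi(x_i)/\|\sigma\|$ over the segments that avoid $U$. By (F3), $\Theta(I_1)\lesssim1$. Cutting at the visits to $I_j$ and using (a) gives $\Theta(J_j)\lesssim L_k\Theta(I_j)$.

From a segment that avoids $I_{j+1}$, remove the *cascades*, that is, the maximal runs of central returns of level $j$. Each cascade begins with a fresh visit to $J_j$, and the remaining pieces avoid $J_j$. By (b),

$$\Theta(I_{j+1})\lesssim L_k\Theta(J_j)+M_j,$$

where $M_j$ bounds the sum of $\xi$ over a cascade.

Let $\xi=1$. The segment $f(0),\dots,f^{s_j-1}(0)$ avoids $J_j$ and has derivative $1/b_j$, so $s_j\lesssim L_k\Theta(J_j)$. Therefore $M_j\le N_js_j\lesssim n_jL_k^2\Theta(J_j)$.

Let $\xi$ be the indicator of $Q$, and let $Y$ be the entry domain of $I_j$ containing $f(0)$. After its first point, a cascade passes at most $N_j$ times through the disjoint intervals $f^i(Y)$, $0\le i<s_j$. Lemma 5(a) at $\partial J_j$, together with bounded distortion, gives $|Df^i|\ge K^{-j}P_j^{-2}$ on $Y$. Also $|Y|\ge b_j^2$ and $b_j\ge K^{-k}b_{k-1}$. So these intervals are longer than $Q$, and $Q$ meets at most two of them.

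At a level that is not slow, it follows that $M_j\le2N_j+1\lesssim L_k$. At a slow level, successive passages through $Y$ are monotone and $\gtrsim b_j^2/n_j^2$ apart. Their images under $f^i$ are then more than $|Q|$ apart, so $M_j\le3$.

Induction on $j$ and (4) finish the proof. □

3.3. *Bounds for the measure.* In this subsection it is assumed that $\nu$ exists and is positive.

Let $x_0$ be uniformly distributed on $\Omega$. For a property of the time $i$, let $\langle\cdot\rangle$ be the limit, along a fixed free ultrafilter, of the expected proportion of times $i<n$ that have the property. This is finitely additive, and $\langle x_i\in A\rangle=\mu(A)$ by (F1).

An interval $I\subset\Omega$ is *free* at time $i$ if it contains $x_i$ and pulls back to time 0. Put

$$F(A;I)=\langle x_i\in A\text{ and }I\text{ is free}\rangle,\qquad F_k=F(I_k;I_k).$$

Before the limit is taken, $F(\cdot;I)$ has a convex density on $I$, being a sum of multiples of functions $|\psi'|$ (compare [12]). So, for concentric intervals $A\subset A'\subset I$,

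$$F(A;I)\le\frac{|A|}{|A'|}F(A';I)\le\frac{|A|}{|A'|}\mu(A'). \tag{14}$$

The remaining times are controlled by the next lemma. Let $B$ be $J_k$, $I_k$ or an interval $B_\delta$ with $|J_k|\le\delta\le d_k/2$. Let $\tau_1<\tau_2<\cdots$ be the times of the visits to $B$. Let $\rho_i$ be the largest $\rho\le1$ for which $B(x_i,\rho)$ pulls back to time 0. Put

$$\Phi_p=\log(1/\rho_{\tau_p+1}),\qquad E_p=\log|Df^{\tau_{p+1}-\tau_p-1}(x_{\tau_p+1})|.$$

**LEMMA 7.** *Suppose that, for every $p$, a property holds at no more than $\Theta\,(L_k+\min(\Phi_p,E_p^+))$ times in $(\tau_p,\tau_{p+1}]$. Then its frequency $\langle\cdot\rangle$ is $\lesssim\Theta L_k\mu(B)$.*

PROOF. The interval $2B$ pulls back from time $\tau_{p+1}$ to time $\tau_p+1$. By (3),
$$\rho_{\tau_{p+1}}\ge\tfrac12\min(|B|/2,\,e^{E_p-\Phi_p}).$$
Also $\rho_{i+1}\ge x_i^2\rho_i$ when $|x_i|\le1$. Hence $\Phi_{p+1}\le(\Phi_p-E_p)^++4\log(1/|x_{\tau_{p+1}}|)$, that is,

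$$\min(\Phi_p,E_p)\le\Phi_p-\Phi_{p+1}+4\log(1/|x_{\tau_{p+1}}|).$$

The differences telescope, $\Phi_p\ge0$ and $E_p\ge-KL_k$. By (F1) and Fatou's lemma, the frequency is
$$\lesssim\Theta\Big(L_k\mu(B)+\int_B\log(1/|x|)\,d\mu\Big).$$
Now $\mu(B_\varepsilon)\le C(2\varepsilon)^{1/2}\lesssim\varepsilon^{\nu/3}$, and $\mu(B)\gtrsim e^{-L_k}$. Splitting the integral at $|x|=e^{-KL_k}$ shows that it is $\lesssim L_k\mu(B)$. □

The first consequence is a counterpart of Lemma 4.

**PROPOSITION 1.** *Let $|J_k|\le\delta\le d_k/2$ and $\rho=K^{-k}\min(\delta,b_{k-1})^2/P_k^2$, with $K$ large. Then, for $r\le\rho/8$,*

$$C(r)\lesssim\frac r\rho\,C(\rho)+e^{o(L_k)}P_k\,\mu(B_\delta)^2.$$

PROOF. Take $B=B_\delta$, and call a time $i$ *bad* if $\rho_i<\rho/2$. For $\tau_p<i\le\tau_{p+1}$, Lemma 5(b) shows that $B(x_i,\rho)$ pulls back to time $\tau_p+1$. If $i$ is bad, (3) therefore gives $\log|Df^{i-\tau_p-1}(x_{\tau_p+1})|\le\Phi_p$. The same quantity is at most $E_p+KL_k$.

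Apply Lemma 6(c) to the segment that starts at time $\tau_p+1$ and ends just before the last such bad time. Lemma 7 then gives, for $|Q|=r$,

$$\langle\text{bad}\rangle\le e^{o(L_k)}P_k\,\mu(B_\delta),\qquad\langle\text{bad},\,x_i\in Q\rangle\le e^{o(L_k)}\mu(B_\delta).$$

Let $Q$ meet the support of $\mu$, and let $\hat Q$ be the concentric interval of length $\rho/2$. If $x_i\in Q$ and $i$ is not bad, then $\hat Q$ is free. By (14),

$$\mu(Q)\le(2r/\rho)\mu(\hat Q)+\langle\text{bad},\,x_i\in Q\rangle.$$

Square this and sum over a partition. Since $\sum_Q\mu(\hat Q)^2\lesssim(\rho/r)C(\rho)$, the result follows from (2). □

The second consequence concerns the mass near the critical point.

**PROPOSITION 2.** *For $\delta\le\delta'\le d_k$,*

$$\mu(B_\delta)\lesssim(\delta/\delta')\mu(B_{\delta'})+L_k\mu(J_k). \tag{15}$$

*Further,*

$$\mu(I_k)\lesssim n_kL_{k+1}^3\big(F_k+\mu(I_{k+1})\big), \tag{16}$$

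$$F_{k+1}\lesssim5^{h_k}\Lambda_kF_k. \tag{17}$$

PROOF. Take $B=J_k$. By Lemma 6(a), there are $\lesssim L_k+E_p^+$ visits to $I_k$ in $(\tau_p,\tau_{p+1}]$. From the $q$th of them, $I_k$ pulls back to an interval of length $\lesssim(2/3)^q$ at time $\tau_p+1$. So $I_k$ is free unless $q\lesssim1+\Phi_p$. By Lemma 7,

$$\langle x_i\in I_k,\ I_k\text{ not free}\rangle\lesssim L_k\mu(J_k). \tag{18}$$

Together with (14), this gives (15).

Next take $B=I_{k+1}$. By Lemma 6(b), there are $\lesssim L_{k+1}+E_p^+$ fresh visits to $J_k$ in $(\tau_p,\tau_{p+1})$. From the $q$th of them, $q\ge2$, the interval $I_k$ pulls back into $J_k$ at the preceding one. From there it pulls back to an interval of length at most $e^{KL_{k+1}}2^{-q}$ at time $\tau_p+1$. So $I_k$ is free unless $q\lesssim L_{k+1}+\Phi_p$.

By Lemma 7, fresh visits to $J_k$ have frequency $\lesssim F_k+L_{k+1}\mu(I_{k+1})$. Every visit to $J_k$ occurs at most $N_k$ central returns after a fresh visit to $J_k$ or a visit to $I_{k+1}$. Hence
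$$\mu(J_k)\lesssim N_k\big(F_k+L_{k+1}\mu(I_{k+1})\big).$$
With (18) and Lemma 2(b), this gives (16).

For (17), consider the entry domains $W'$ of $I_{k+1}$ that meet $g_k(I_{k+1})$. They cover that interval up to a null set. Call $W'$ *exceptional* if $v_k\in\hat W'$. Let $U\subset I_{k+1}$ be the $g_k$-preimage of the union of the other domains.

A nonexceptional domain has $\hat W'\subset g_k(I_{k+1})\setminus\{v_k\}$. So, if $x_i\in U$ and $I_{k+1}$ is free at time $i$, then $I_k$ is free at the next visit to $I_{k+1}$. By (14),

$$F(U;I_{k+1})\le F(I_{k+1};I_k)\le\Lambda_kF_k. \tag{19}$$

Each exceptional $W'$ is followed on its right by a subinterval of $g_k(I_{k+1})$ that has length $\gtrsim5^{-h_k}|W'|$ and meets no exceptional domain. For $W'\ne I_{k+1}$, take the right collar and use Lemma 1(b). For $W'=I_{k+1}$, the level is high. Take the adjacent positive ring, whose length is bounded below by (8).

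Taking square roots changes this lower bound by only a constant factor. So each exceptional interval in $(0,d_{k+1})$ is followed outward by its own interval of relative length $\gtrsim5^{-h_k}$, almost all of which lies in $U$. The even part of a convex density increases with $|x|$. Therefore $F_{k+1}\lesssim5^{h_k}F(U;I_{k+1})$, and (19) gives (17). □

## 4. The main results.

**THEOREM 1.** *Suppose that $T_\lambda$ has an absolutely continuous invariant probability measure whose correlation dimension $\nu$ exists. Then $\nu=0$ or $\nu=1$.*

PROOF. Suppose that $0<\nu<1$. By Section 2.1, the critical point is recurrent.

In Proposition 1 take $r=\rho e^{-\varepsilon L_k}$, with $\varepsilon>0$ fixed. Since $\nu<1$ and $\log(1/\rho)\lesssim L_k$, the first term on the right is negligible compared with $C(r)$. As $\varepsilon$ is arbitrary, it follows that $P_k\mu(B_\delta)^2\ge\rho^\nu e^{-o(L_k)}$. This and Lemma 4 give, uniformly in $\delta$,

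$$\mu(B_\delta)\ge e^{-o(L_k)}\min(\delta,b_{k-1})^\nu P_k^{-\nu-1/2},\qquad|J_k|\le\delta\le d_k/2, \tag{20}$$

$$\mu(B_\delta)\le e^{o(L_k)}\delta^\nu P_k^{-\nu-1/2},\qquad|J_k|/2\le\delta\le d_k. \tag{21}$$

*Step 1: $L_k-L_{k-1}=o(L_k)$.* Define $\delta'$ and $u$ by $\delta'=\min(d_k,b_{k-1})=e^u|J_k|$. If $u\ge2$, insert (20) and (21) into (15) with $\delta=e^{u/2}|J_k|$. This gives

$$1\le e^{o(L_k)}\big(e^{-(1-\nu)u/2}+e^{-\nu u/2}\big).$$

Hence $u\le o(L_k)$ in all cases.

If $\delta'=d_k$, then $\Lambda_{k-1}\gtrsim|J_k|^2/|I_k|^2\ge e^{-o(L_k)}$ by (5) and (6), and so $L_k-L_{k-1}=o(L_k)$. Otherwise $\delta'=b_{k-1}\gtrsim|J_{k-1}|^2/|J_{k-2}|$ by (5). In both cases,

$$L_k-L_{k-1}\le L_{k-1}-L_{k-2}+o(L_k).$$

For fixed $M$, adding the last $M$ increments gives $L_k\ge M(L_k-L_{k-1})-o(L_k)$. As $M$ is arbitrary, the claim follows.

*Step 2: a long range without slow levels.* By Step 1 and Lemma 3, $\sum_{j<k}h_j=o(L_k)$, and at most $K(1+\eta m)$ slow levels $j$ have $L_j<(1+\eta)^m$. Fix $\eta>0$ with $K\eta<1/2$. Then there are arbitrarily large $L$ such that no slow level has $L_j\in[L,(1+\eta)L)$.

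By Step 1, there are levels $k'<k<k''$ in this range with

$$L_{k'}=L+o(L),\qquad L_k=(1+\eta/2)L+o(L),\qquad L_{k''}=(1+\eta)L+o(L).$$

For $k'\le j\le k''$ the numbers $P_j$ have a common value $P$. In the same range, $d_j=e^{-L_j+o(L)}$ and $b_{j-1}\ge e^{-L_j-o(L)}$.

Iterating (17) gives $F_j\le e^{o(L)}(d_j/d_{k'})\mu(I_{k'})$. Iterating (16) from $k$ to $k''$ and using (4) then gives

$$\mu(I_k)\le e^{o(L)}\big(e^{-\eta L/2}\mu(I_{k'})+\mu(I_{k''})\big).$$

Apply (20) on the left and (21) on the right. The powers of $P$ cancel, leaving

$$1\le e^{o(L)}\big(e^{-(1-\nu)\eta L/2}+e^{-\nu\eta L/2}\big).$$

This is false for large $L$. □

Theorem 1 leaves open the possibility that the least squares slopes converge to a fraction although $\nu$ does not exist. This is now excluded.

Fix $0<r_0<1$. Let $\nu^{(m)}$ be the least squares slope of $\log C(r)$ against $\log r$ over Cutler's radii $r_0^{m+1},\dots,r_0^{2m}$. Cutler [5] proved that $\nu^{(m)}\to\nu$ whenever $\nu$ exists. See [14] for slopes fitted over all scales.

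**THEOREM 2.** *For any compactly supported probability measure on the line, if $\nu^{(m)}$ converges, then $\nu$ exists and equals the limit.*

PROOF. Let $H(j)=\log C(r_0^j)/\log r_0$, and let $e(t)=H([t]+1)-H([t])$, where $[t]$ is the integer part of $t$. By (2), $e$ is bounded. With $m=[t]$, summation by parts gives

$$\nu^{(m)}=\sum_{i=1}^{m-1}\frac{6i(m-i)}{m(m^2-1)}\,e(m+i)=\int_1^26(u-1)(2-u)\,e(tu)\,du+O(1/t).$$

For purely imaginary $z$,

$$\int_1^2(u-1)(2-u)u^z\,du=\frac{2^{z+2}(z-1)+z+5}{(z+1)(z+2)(z+3)}.$$

This never vanishes. For $|z|\le1$ the integrand has positive real part, and for $|z|\ge1$ one has $4|z-1|>|z+5|$.

By Wiener's Tauberian theorem [21], if the averages of a bounded function against one integrable kernel with nonvanishing Fourier transform converge, then its averages against every integrable kernel of the same total mass converge to the same limit. On the multiplicative group of positive reals, this shows that $\int_0^1e(tu)\,du\to\lim_m\nu^{(m)}$. So $H(m)/m$ has the same limit, and the monotonicity of $C$ gives (1). □

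Let $\hat\nu_n^{(m)}$ be the slope obtained when $C(r)$ is replaced by the proportion of pairs, among the first $n$ points of an orbit, that are at most $r$ apart.

**COROLLARY 1.** *Let $\lambda$ be stochastic. Then, $\mu$-almost surely, $\lim_m\lim_n\hat\nu_n^{(m)}$ exists if and only if $\nu$ does, and in that case it is $0$ or $1$.*

PROOF. For an ergodic system, the empirical correlation integral converges almost surely to $C(r)$ at continuity points of $C$ [19]. Here $C$ is continuous, so the inner limit is $\nu^{(m)}$. Now apply Cutler's theorem and Theorems 1 and 2. □

## 5. Examples.

The value 1 occurs at $\lambda=4$. It is now shown that the other two possibilities occur for weak Bernoulli maps.

Let $\alpha_a$ be the negative fixed point of $f_a(x)=x^2-a$. Let $\mathscr M$ be the set of $a\in(1.9,2)$ such that $f_a^m(0)=\alpha_a$ for some $m$. By the intermediate value theorem, $\mathscr M$ accumulates at 2, which corresponds to $\lambda=4$. Each $a\in\mathscr M$ has an absolutely continuous invariant probability measure $\mu_a$ [16], and its correlation dimension is 1 by Section 2.1.

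The idea of moving mass to a repelling point goes back to [10, 11]. The closest earlier result is Theorem 1.31 of Dobbs and Todd [8], in which such measures converge weakly to a mixture with an atom. A version with control in the $\mathbf L^1$ norm $\|\cdot\|$ is needed here.

**LEMMA 8.** *There is an absolute constant $K_*\ge1$ with the following property. For $a\in\mathscr M$, $0<p<1$ and $r>0$, there are $a'\in\mathscr M$ arbitrarily close to $a$ such that*

$$\|\mu_{a'}-\mu_a\|\le p,\qquad\mu_{a'}(B(\alpha_a,r))\ge p/K_*.$$

PROOF. *Choice of parameter.* Let $\psi(x)=-\sqrt{x+a}$. The $\psi$-orbits of $0$ and $-\alpha_a$ converge to $\alpha_a$ from alternating sides. Fix $\rho$ so small that $B_{2\rho}$ misses the orbit of $f_a(0)$, the $\psi$-orbit of $-\alpha_a$ and the intervals $\psi^j(B_\rho)$, $j\ge1$.

The iterate $f_a^m$ maps small neighborhoods of 0 onto one-sided neighborhoods of $\alpha_a$. So there are points $0<w'<w$, with $w/\rho$ as small as desired, that are mapped to the $\psi$-orbit of $-\alpha_a$ and never return to $B_\rho$. These points, and $\psi$, continue analytically to nearby parameters $a'$. Put $I=B_w$.

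The analytic function $f_{a'}^m(0)-\alpha_{a'}$ vanishes at $a$ and is not constant. Hence, for infinitely many $s$, there is a parameter interval, at distance exponentially small in $s$ from $a$, over which $f_{a'}^m(0)$ crosses $\psi^{s-m}(I)$.

On this interval the central return branch $g=f^s\colon J\to I$ has the form $\varphi(x^2)$ and satisfies (5), and $g(0)$ crosses $I$. As before, $g$ may be taken to have a minimum at 0. The number $b=1/\varphi'(0)$ is of order $|2\alpha_a|^{-s}$. For large $s$ it varies by at most a factor 2 over the interval, because the multiplier $2\alpha_{a'}$ varies by an exponentially small amount.

Move from the end of the interval at which $g(0)=w$ to the first parameter at which $g$ has a fixed point. By continuity, for each $N\ge2$ one passes a parameter $a'$ with

$$0<g(0)<\cdots<g^N(0)=w'.$$

This parameter lies in $\mathscr M$. The integer $N$ will be chosen with $\log N=O(s)$.

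*The invariant measure.* Define an induced map of $I$ as follows. Outside $J$ it is the first return map. On $J$, iterate $g$ until the orbit leaves $J$, and then apply the first return map. Since $w'$ never returns to $I$, every branch is onto $I$.

The critical orbit avoids $B_\rho\setminus I$, so all inverse branches of all iterates of the induced map extend to $B_\rho$. By Section 2.2, the induced map has an invariant density $\chi'$ of mean 1, with $1/2\le\chi'\le2$ and with a Lipschitz constant independent of $s$.

At the parameter $a$, the same holds for the first return map, with a unique density $\chi$. Each of its branches persists under perturbation. So every limit of the densities $\chi'$ is invariant, and $\chi'\to\chi$ as $s\to\infty$.

If $\tau$ is the inducing time, $\mu_{a'}$ is the normalization of $\sum_{i\ge0}f^i_*(\chi'1_{\tau>i}\,dx)$. This sum has three parts.

1. *Points outside $J$.* The expansion in (F3) persists under perturbation, so the return times to $I$ have exponential tails, uniformly in $a'$. Each term converges in $\mathbf L^1$. Hence this part converges in $\mathbf L^1$ to $Z_0\mu_a$, for some $Z_0>0$.

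2. *Points of $J$, while $g$ is iterated.* There are at most $N$ iterations. There are at least $N-1$ if $|x|<b/5$, since $g(0)\ge b/5$. There are $O(s)$ if $|x|\ge10b$. The mass $Z$ of this part is therefore within an absolute factor of $sNb$, up to an error $O(s^2|J|)=o(1)$. All but a fraction $O(1/s)$ of it lies in $B(\alpha_a,r)$.

3. *Points of $J$, after leaving $J$.* By (7), on each of at most $2N$ intervals the exit point is a function of $x^2$ with derivative at least 1. So the points whose subsequent return takes more than $n$ steps have measure at most $\min(|J|,KNe^{-n/K})$. The sum over $n$ is $O(s|J|)=o(1)$.

For large $s$, choose $N$ so that $Z$ is at most $pZ_0/4$ and within an absolute factor of that number. Both inequalities of the lemma follow. □

Start from any $a_0\in\mathscr M$. Obtain $a_k$ from $a_{k-1}$ by Lemma 8 with data $(p_k,r_k)$, where $p_{k+1}\le p_k/(4K_*)$ and $r_k\to0$. The steps are taken so small that $a_k$ converges to some $a$ as close to $a_0$ as desired.

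The densities converge in $\mathbf L^1$, so the limit $\mu$ is an absolutely continuous invariant probability measure for $f_a$. It satisfies

$$\|\mu-\mu_{a_k}\|\le2p_{k+1},\qquad C(2r_k)\ge\mu\big(B(\alpha_{a_{k-1}},r_k)\big)^2\ge\Big(\frac{p_k}{2K_*}\Big)^2. \tag{22}$$

In particular, the support of $\mu$ contains $\alpha_a$. A cycle of intervals that contains a fixed point has period at most 2. Period 2 would require $f_a^2(0)\le|\alpha_a|$, which fails for $a>1.9$. Hence $f_a$ is not renormalizable, and the system is weak Bernoulli by (F1).

**EXAMPLE 1** (Dimension zero). Take $p_k=(4K_*)^{-k}$ and $r_k=e^{-k^2}$. For $2r_{k+1}\le r\le2r_k$, (22) gives $\log C(r)/\log r=O(1/k)$. Thus $\nu=0$, although $\mu$ is absolutely continuous and has positive entropy.

**EXAMPLE 2** (No dimension). Take $r_k=p_k^k$. Once $a_k$ is known, choose $t_k<1/k$ such that the correlation integral of $\mu_{a_k}$ at $t_k$ is at most $t_k^{1-1/k}$, and require in addition that $p_{k+1}\le t_k$. By (22), $C(t_k)\le5t_k^{1-1/k}$. So $\log C(r)/\log r$ tends to 1 along $r=t_k$ and to 0 along $r=2r_k$. The correlation dimension does not exist, and by Corollary 1 neither does the iterated limit of the least squares estimator.
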